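# How Much Key Hides the Holder of the Maximum? High-Precision Bounds and a Travelling-Salesman Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact maximum or median consensus over unsecured links tells an eavesdropper which node holds the output. Secret keys on the links can prevent this, and we ask how long they must be. We consider any order statistic of i.i.d. inputs with bounded density, quantized to $b$ bits, on a fixed network of $n$ nodes. Key is measured per bit of precision as $b\to\infty$.

Suppose first that the set of passively corrupted nodes is empty or known, and that the honest nodes are connected. We determine the minimum leakage for every assignment of key rates to links. Against an eavesdropper alone, leakage beyond the output can be made to vanish exactly when the doubled rates satisfy the Held–Karp cut constraints for a walk through all nodes. On a network with a Hamiltonian path, the least total rate is therefore $(n-1)/2$, whereas a private sum needs at least $n-1$. For an unknown set of at most $t<n/2$ passively corrupted nodes, we determine the required rates within a factor of two on every $(t+1)$-connected network. On the complete network, the least total rate is $n/2+O(t^2\sqrt n)$.

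## I. Introduction

The maximum, the median and the other order statistics share a feature that averages lack: the output is the private value of one participant. Whoever learns both the output and the identity of this participant, the *holder*, has learned one input completely.

Yu, Gundersen, Heusdens and Li [1] showed that an exact protocol cannot hide the holder from a global eavesdropper. For the median, the eavesdropper also learns on which side of the output each input lies. They therefore replace the classical ideal-world benchmark, in which only the output and the corrupted inputs are revealed, by a weaker one. Their model excludes encryption, partly because of its overhead. This raises a quantitative question. How much secret key, and on which links, restores the classical benchmark? What does a smaller amount achieve?

The standard way to publish a value anonymously is Chaum's dining-cryptographers network (DC-net) [2], a secure sum in which all inputs but one are zero. Secure summation needs $n-1$ key bits per output bit. With equal pairwise keys on a complete network and $t$ colluding nodes, it needs $n(n-1)/(n-t)$, as shown by Zhao and Sun [3]. Sun [4] obtained the same quantity as a bound on secure-link communication in interactive summation.

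Less is known about anonymity itself. Christandl and Wehner [5] bound the number of links that must carry a key. Sun [6] proved that, in a non-interactive model with $n$ transmitters, communication-optimal schemes need $n-1$ bits of correlated randomness per message bit. Cryptogenography [7], [8] treats the case without keys, where Jakobsen [8] showed that a lone sender of a long message is identified. To our knowledge, the key needed by general interactive protocols has not been determined. We find that it can be half of what a DC-net uses.

Our results concern i.i.d. inputs with bounded density in the high-precision limit. They are as follows.

- **Information-theoretic limits:** We give one attack that applies to every exact protocol. It measures how many bits of the output each node disclosed, and compares these numbers with the key crossing each cut.
- **Exact trade-off:** If the corrupted set is empty or known, and the honest nodes are connected, a flow-based protocol matches this attack at all key rates.
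- **Optimal key placement:** Against an eavesdropper, the cheapest keys that restore the classical benchmark cost half the Held–Karp relaxation of the cheapest walk through all nodes.
- **Unknown corruptions:** For $t<n/2$ and $(t+1)$-connected networks, the lower bound is tight within a factor of two. On complete networks with $t=o(n^{1/4})$, it is asymptotically tight in total key.

### A. Outline and notations

Section II gives the model and Section III the lower bounds. Sections IV and V treat known and unknown corrupted sets. Section VI evaluates the results on specific topologies, and Section VII concludes. Proofs are in the appendices.

Logarithms are to base 2. For a vector $\alpha$ indexed by nodes, $\alpha(U)=\sum_{i\in U}\alpha_i$. For a vector $w$ indexed by links, $w(U,U')$ is the sum of $w_e$ over the links between $U$ and $U'$.

## II. Preliminaries

### A. Aggregation with pairwise keys

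Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed connected graph with $n\ge2$ nodes. Node $i$ holds $S_i\in\{0,\dots,2^b-1\}$. The inputs $S=(S_i)$ are i.i.d., with
$$P(S_i=s)\le\kappa2^{-b}\quad\text{for all }s,$$
where $\kappa$ does not depend on $b$. This covers the $b$-bit quantization of any bounded density on $[0,1]$. The output $X$ is the $k$-th largest input, for a fixed $k$.

The two ends of link $e$ share a key of $\ell_e$ uniform bits, and each node has private coins. Inputs, keys and coins are mutually independent. *Encrypting* means adding unused key bits as a one-time pad.

A protocol is a finite tree. At each step, the transcript so far selects a speaker. The speaker sends a symbol computed from that transcript and its own input, keys and coins. The number of steps is unrestricted. Since the eavesdropper sees every message, flooding a message causes no further leakage, so we let all nodes see the transcript $T$. A protocol is *exact* if every node always outputs $X$.

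### B. Adversary model

We use the adversary of [1]. It sees $T$ and passively corrupts a set $\mathcal V_c\ne\mathcal V$. Its observation is $\mathcal O=(T,Z)$, where $Z$ consists of the inputs, keys and coins of $\mathcal V_c$. The honest set is $\mathcal V_h=\mathcal V\setminus\mathcal V_c$. For $U\subseteq\mathcal V_h$, we write $\bar U=\mathcal V_h\setminus U$.

### C. Evaluation metrics

**Leakage:** In the classical ideal world, the adversary learns $Y=(X,\{S_j\}_{j\in\mathcal V_c})$. We measure what it learns in addition:
$$L=I(S;\mathcal O\mid Y).$$
The individual metric of [1] satisfies $I(S_i;\mathcal O)\le I(S_i;Y)+L$.

**Key rate:** A sequence of exact protocols, one for each $b$, has key rate $w\in\mathbb R_{\ge0}^{\mathcal E}$ if $\limsup_{b\to\infty}\ell_e/b\le w_e$ for every $e$. A link of rate zero may thus carry $o(b)$ key bits. The *total rate* is $\sum_ew_e$.

## III. Privacy bounds with secret keys

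### A. Admissible sets

Suppose that node $i$ discloses a fraction $\alpha_i$ of the output. If the holder lies in $U$, then whatever $\bar U$ discloses should first have reached $\bar U$ in secret. This suggests the following definition.

A nonempty set $A\subseteq\mathcal V_h$ is *admissible* if some probability vector $\alpha$ on $\mathcal V_h$ satisfies
$$\alpha(\bar U)\le w(U,\bar U)\quad\text{for all }U\subseteq\mathcal V_h\text{ with }U\cap A\ne\emptyset.\tag{1}$$
Singletons are admissible, and so are nonempty subsets of admissible sets. Define
$$\Lambda(w)=\min I(J;A),\tag{2}$$
where $J$ is uniform on $\mathcal V_h$ and $A$ is a random admissible set containing $J$. This is Körner's graph entropy [9], with admissible sets in place of independent sets. It vanishes if and only if $\mathcal V_h$ is admissible.

### B. Tracing the holder

A general protocol need not disclose the output in blocks, and it may use its keys nonlinearly. The adversary can nevertheless compute numbers that behave like block lengths.

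**Proposition 1 (Tracing bound).** *Consider any exact protocol, any $\mathcal V_c$ and any $\gamma>0$. There are real-valued functions $a_i$ of $(\mathcal O,X)$, $i\in\mathcal V_h$, such that, with probability at least $1-n2^{n+1-\gamma}$, every honest $j$ with $S_j=X$ satisfies*
$$
\begin{aligned}
&a_i\ge-\gamma\quad\text{for all }i\in\mathcal V_h,\\
&a(\mathcal V_h)\ge b-\gamma-\log\kappa,\\
&a(\bar U)\le\ell(U,\bar U)+2\gamma\quad\text{whenever }j\in U\subseteq\mathcal V_h.
\end{aligned}\tag{3}
$$

*Proof.* See Appendix A.

The attack lists the nodes $j$ that satisfy (3). Its error probability does not depend on the length of the protocol.

### C. Lower bound on leakage

**Proposition 2 (Unavoidable leakage).** *For every $\mathcal V_c$, every sequence of exact protocols with key rate $w$ satisfies*
$$\liminf_{b\to\infty}L\ \ge\ \frac{|\mathcal V_h|}{n}\,\Lambda(w).\tag{4}$$
*Moreover, if $I(S_i;\mathcal O\mid Y)\to0$ for every honest $i$, then $\mathcal V_h$ is admissible.*

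*Proof.* See Appendix B.

The second statement shows that admissibility of $\mathcal V_h$ is necessary even when privacy is measured one node at a time, as in [1].

## IV. Aggregation with a known corrupted set

In this section, the protocol may depend on $\mathcal V_c$. The main case is $\mathcal V_c=\emptyset$, an eavesdropper alone.

### A. Proposed approach

Let $\lambda=\lceil2\log b\rceil$, and call the leading $\lambda$ bits of an input its *prefix*. A *tie* occurs if two prefixes coincide. Its probability is at most $\binom n2\kappa2^{-\lambda}=O(b^{-2})$. Without a tie, the prefixes determine the holder $J$. Finding the holder is therefore cheap, and almost all the key is spent on publishing its value.

Fix a joint law attaining (2). For each admissible $A$, fix a vector $\alpha$ satisfying (1), and integers $0\le b_i\le\alpha_ib+1$ with sum $b$. Put $N_e=\lceil w_eb\rceil+n$.

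**Algorithm 1: Holder-hiding consensus**

1. Corrupted nodes publish their prefixes. Honest nodes send theirs to an honest root, encrypted along a spanning tree of the honest subgraph.
2. If there is a tie, the root says so, all nodes publish their inputs, and the protocol stops. Otherwise, if $J\in\mathcal V_c$, the root names $J$, node $J$ publishes its input, and the protocol stops.
3. The root draws $A$ from its conditional law given $J$. It publishes $A$ and sends $J$, encrypted, to the honest nodes.
4. The output is cut into blocks of lengths $b_i$. The honest nodes compute an acyclic integer flow in the honest subgraph that carries block $i$ from $J$ to node $i$, with at most $N_e$ bits on link $e$.
5. In each of $n$ rounds, both ends of every honest link $e$ send $N_e$ bits. A node's active round is its position in a topological order of the flow. In that round, it sends on each outgoing link the bits it must forward, padded with zeros and encrypted. All other transmissions are fresh random bits.
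6. Each honest node publishes its block.

### B. Performance analysis

**Theorem 1 (Exact trade-off).** *Under the model of Section II, suppose that $\mathcal V_c$ is known and that $\mathcal V_h$ induces a connected subgraph. For every $w$, Algorithm 1 is exact, uses $w_eb+O(\log b)$ key bits or fewer on link $e$, and satisfies*
$$\lim_{b\to\infty}L=\frac{|\mathcal V_h|}{n}\,\Lambda(w).$$
*By Proposition 2, no sequence of exact protocols with key rate $w$ has a smaller limit.*

*Proof.* See Appendix C.

**Remark 1.** The answer does not depend on the rank $k$. For $\mathcal V_c=\emptyset$ and $w=0$ it equals $\log n$, the entropy of the holder's identity. The above/below information that separates the median from the maximum in [1] can therefore be hidden with $O(\log b)$ key bits. Hiding the holder takes a number of key bits proportional to $b$.

### C. Optimality analysis

Let $\mathcal V_c=\emptyset$, and substitute $y=2w$ and $\beta=2\alpha$ in (1). The set $\mathcal V$ is admissible exactly when some $\beta\ge0$ satisfies
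$$\beta(\mathcal V)=2,\qquad y(U,\bar U)+\beta(U)\ge2\quad\text{for all }\emptyset\ne U\subseteq\mathcal V.\tag{5}$$

Join an auxiliary node to each node $i$ by an edge of weight $\beta_i$. Then (5) says that every cut has weight at least two. These are the cut constraints of the Held–Karp relaxation [10], in the form for a salesman who may revisit nodes and may start and finish anywhere. Indeed, every walk through all nodes satisfies (5), with $y_e$ counting its traversals of $e$ and $\beta_i$ counting its ends at $i$.

For link prices $c\ge0$, let $\mathrm{HK}(c)$ be the minimum of $\sum_ec_ey_e$ over all $y,\beta\ge0$ satisfying (5). Theorem 1 and Proposition 2 immediately give the following.

**Corollary 1 (Optimal key placement).** *Against an eavesdropper alone, $L\to0$ is achievable at key rate $w$ if and only if $y=2w$ satisfies (5) for some $\beta\ge0$. The least cost $\sum_ec_ew_e$ of such a rate is $\mathrm{HK}(c)/2$.*

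**Remark 2.** For comparison, the bound $n-1$ for summation [3] also holds in our model. Let $X$ be the sum, announced at the end of the protocol. Given the transcript and all keys, the consistent inputs form a product set. The sum is constant on this set, so it is a single point. Hence $H(S\mid T,X)\le\sum_e\ell_e$. Since $H(S\mid X)\ge(n-1)b-O(1)$, vanishing leakage requires total rate at least $n-1$.

## V. Aggregation with an unknown corrupted set

Algorithm 1 tells the nodes it trusts who the holder is. We now ask for one protocol that is private against every small coalition. Fix $t\ge1$ with $2t<n$. Call $w$ *$t$-private* if one sequence of exact protocols with key rate $w$ has $L\to0$ for every $\mathcal V_c$ of size at most $t$.

### A. General networks

**Theorem 2 (Factor two).** *Under the model of Section II, let $1\le t<n/2$ and let $\mathcal G$ be $(t+1)$-connected. Let $\mathcal C_t$ be the set of rates for which $\mathcal V_h$ is admissible whenever $|\mathcal V_c|\le t$. Every $t$-private rate lies in $\mathcal C_t$. Conversely, $2w$ is $t$-private for every $w\in\mathcal C_t$.*

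*Proof.* See Appendix D.

The protocol is a DC-net with generic linear precoding, as in [3]. Its analysis uses tree packing, as in secret-key agreement over pairwise keys [11].

### B. Complete networks

On complete networks with few corruptions, the factor two can be removed asymptotically.

#### 1) Proposed approach

Work over $\mathbb F=\mathrm{GF}(2^\lambda)$, and cut $X$ into blocks $\boldsymbol x\in\mathbb F^m$, where $m=n-1-t$. For each block, every link $\{i,l\}$ supplies one key symbol $K_{il}=K_{li}$. The holder masks $\boldsymbol x$ with its $n-1$ symbols. A committee of $2t+1$ nodes then removes the mask without learning whose it is.

Forwarding every key symbol to the committee would cost too much. Instead, each node forwards a digest of $O(t\sqrt n)$ symbols. The digests are designed so that all keys not incident to the holder cancel. Cancellation between the two ends of an edge is also used in private information retrieval on graphs [12].

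Fix distinct nonzero $\xi_1,\dots,\xi_n\in\mathbb F$, and put
$$\boldsymbol\phi_i=(1,\xi_i,\dots,\xi_i^{t-1})^\top,\qquad \boldsymbol\psi_i=(1,\xi_i,\dots,\xi_i^{m-1})^\top.$$
Let $r$ be the least integer with $\binom r2\ge n-1$. For every $l\ne J$, draw $\boldsymbol W_l\in\mathbb F^{r\times t}$ and $\boldsymbol v_l\in\mathbb F^r$ independently and uniformly. For $i\ne l$, define
$$\boldsymbol q_{il}=\begin{cases}\boldsymbol W_l\boldsymbol\phi_i,&l\ne J,\\ \boldsymbol v_i,&l=J.\end{cases}$$
The digest of node $i$ and the ciphertext of the holder are
$$\boldsymbol D_i=\sum_{l\ne i}K_{il}\,\boldsymbol\phi_l\boldsymbol q_{il}^\top\in\mathbb F^{t\times r},\qquad \boldsymbol c_J=\boldsymbol x+\sum_{l\ne J}K_{Jl}\,\boldsymbol\psi_l.\tag{6}$$
Every other node $i$ draws $\boldsymbol c_i\in\mathbb F^m$ uniformly.

**Lemma 1 (Cancellation).** *Except with probability at most $2n/|\mathbb F|$ over $(\boldsymbol W,\boldsymbol v)$, there is a linear map $\Gamma$ such that $\boldsymbol x=\Gamma\big((\boldsymbol c_i,\boldsymbol D_i)_{i\in\mathcal V}\big)$ for all blocks and keys. It can be computed from $(J,\boldsymbol W,\boldsymbol v)$ by Gaussian elimination.*

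*Proof.* See Appendix E.

Below, *sharing* means Shamir sharing [13] of degree $t$ among the committee $\{1,\dots,2t+1\}$, at the points $\xi_p$. Let $\mu_p$ be the Lagrange coefficients for which $f(0)=\sum_p\mu_pf(\xi_p)$ whenever $\deg f\le2t$.

**Algorithm 2: Holder-hiding consensus against $t$ unknown corruptions**

1. The nodes run one secure computation on the prefixes. It gives node $i$ the bit $\mathbb I_{\{i=J\}}$ and the vectors $(\boldsymbol q_{il})_{l\ne i}$, and it shares the matrix entries of $\Gamma$. If there is a tie, or the exceptional event of Lemma 1 occurs, it reports failure instead, and all nodes publish their inputs.
2. For each block $\boldsymbol x$, with fresh keys and coins:
   - Each node $i$ publishes $\boldsymbol c_i$ and shares the entries of $\boldsymbol D_i$ over encrypted links.
   - Committee member $p$ applies its share of $\Gamma$ to the public $\boldsymbol c_i$ and its shares of the $\boldsymbol D_i$. Call the result $\boldsymbol g_p\in\mathbb F^m$.
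   - Member $p$ publishes $\mu_p\boldsymbol g_p+\sum_{p'\ne p}\boldsymbol R_{pp'}$, where $\boldsymbol R_{pp'}=\boldsymbol R_{p'p}\in\mathbb F^m$ is fresh key between members $p$ and $p'$.
   - All nodes add these $2t+1$ messages to obtain $\boldsymbol x$.

#### 2) Performance analysis

**Theorem 3 (Complete networks).** *Under the model of Section II, let $\mathcal G$ be complete and let $1\le t<n/2$. The infimum $R(n,t)$ of the total rate over all $t$-private rates satisfies*
$$\frac{n(n-1)}{2(n-t)}\ \le\ R(n,t)\ \le\ \frac n2+O(t^2\sqrt n),$$
*with an absolute implied constant. In particular, $R(n,t)=(\tfrac12+o(1))\,n$ as $n\to\infty$ with $t=o(n^{1/4})$.*

*Proof.* See Appendix F.

The lower bound is exactly half the pairwise key needed for secure summation in [3]. In the stated range of $t$, Algorithm 2 therefore uses asymptotically half the key of a DC-net built on optimal secure summation.

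## VI. The impact of topology

The trade-off has a closed form in several cases.

**Corollary 2.** *Let $\mathcal V_c=\emptyset$.*

1. *$\Lambda(w)=\log n$ if and only if every two nodes are separated by a cut of rate less than $1/2$.*
2. *Vanishing leakage requires total rate at least $(n-1)/2$. This suffices if $\mathcal G$ has a Hamiltonian path.*
3. *On a tree of diameter $D$, the least total rate for vanishing leakage is $n-1-D/2$.*
4. *Let $\mathcal G$ be $d$-regular and $d$-edge-connected, and let $w_e=\rho/d$ on every link, with $0\le\rho<1$. Then*
$$\Lambda(w)=\log\frac n\nu,\qquad \nu=\min\Big\{n,\Big\lfloor\frac1{1-\rho}\Big\rfloor\Big\}.$$

*Proof.* See Appendix G.

Part 1 strengthens the identification result of [1]. The holder remains traceable even with keys of length proportional to $b$, until some two nodes are joined at rate $1/2$ across every cut.

Part 4 covers rings and complete networks, with $\rho$ the key rate per node. The holder hides among two nodes at $\rho=1/2$, among three at $\rho=2/3$, and among all nodes at $\rho=1-1/n$.

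For $n=15$, the size simulated in [1], the ring and the complete network both need total rate $7$. The star needs $13$, and a private sum needs at least $14$ on every network.

## VII. Conclusion

For i.i.d. inputs of high precision, we determined how leakage in exact order-statistic consensus depends on the key assigned to each link, provided that the corrupted set is known and the honest nodes are connected. Against an eavesdropper, restoring the classical ideal world is a fractional travelling-salesman problem. For unknown minority coalitions, we obtained a factor-two characterization on $(t+1)$-connected networks, and the asymptotically optimal total key on complete networks with few corruptions. The exact region for unknown coalitions remains open.

## Appendix A: Proof of Proposition 1

The proof combines the standard rectangle property of protocols with the causal factorization behind directed information [14].

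Let an honest node announce $X$ at the end. The extended transcript, again called $T$, is a function of $(\mathcal O,X)$ and determines $X$. Condition throughout on $Z=z$. The symbols of corrupted nodes are then determined by the preceding transcript, so we remove those steps from the tree. The honest inputs, the honest coins and the keys between honest nodes keep their original joint law.

**Strategies.** For $B\subseteq\mathcal V_h$, a *$B$-strategy* is a nonnegative function $f$ on partial transcripts, equal to $1$ on the empty one, such that

- $\sum_\sigma f(p\sigma)=f(p)$ if the speaker after $p$ lies in $B$;
- $f(p\sigma)=f(p)$ for every symbol $\sigma$ otherwise.

An average of $B$-strategies is a $B$-strategy. A product of strategies for disjoint sets is a strategy for their union. A $\mathcal V_h$-strategy sums to $1$ over the leaves.

Suppose that $T$ has law $fg$, where $f$ is a $B$-strategy and $g$ is a $\bar B$-strategy. For any $B$-strategy $f'$, we have $E[f'(T)/f(T)]\le\sum_\tau f'(\tau)g(\tau)=1$. Markov's inequality gives
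$$P\big(f'(T)>2^\gamma f(T)\big)\le2^{-\gamma}.\tag{7}$$

**Definition of $a_i$.** Factor the law of $T$ as $P(\tau)=\prod_iP_i(\tau)$. Here $P_i(\tau)$ is the product, over the symbols sent by $i$, of their conditional probabilities given the preceding transcript. Factor $P(\tau\mid X=x)=\prod_iP_i(\tau\mid x)$ in the same way. Undefined conditional distributions are chosen arbitrarily. Then $P_i(\cdot)$ and $P_i(\cdot\mid x)$ are $\{i\}$-strategies for every $x$. Write $P_B=\prod_{i\in B}P_i$, and set
$$a_i=\log\frac{P_i(T\mid X)}{P_i(T)}.$$

**First inequality of (3).** Apply (7) conditionally on $X=x$, with $f=P_i(\cdot\mid x)$ and $f'=P_i(\cdot)$. This gives $P(a_i<-\gamma)\le2^{-\gamma}$.

**Second inequality.** Let $\pi(x)=P(X=x)$. Since $T$ determines $X$, we have $a(\mathcal V_h)=-\log\pi(X)$. For honest $j$, we have $E[\pi(S_j)]\le\kappa2^{-b}$. Hence $\pi(S_j)\le\kappa2^{\gamma-b}$, except with probability at most $2^{-\gamma}$. When $S_j=X$, this is the required inequality.

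**Third inequality.** Fix $j\in U$. Let $K$ collect the $\ell=\ell(U,\bar U)$ key bits between $U$ and $\bar U$. Given $K=u$ and $S_j=s$, the remaining data of $U$ and of $\bar U$ are independent. The conditional law of $T$ is therefore
$$Q_{\bar U}(\tau\mid u)\,Q_U(\tau\mid u,s).$$
Each factor is the probability that the corresponding side, when fed $\tau$, sends its symbols in $\tau$. Each is a strategy for that side, and the first does not depend on $s$. Let $\bar Q=2^{-\ell}\sum_uQ_{\bar U}(\cdot\mid u)$, which is a $\bar U$-strategy. Then
$$P_{\bar U}(T\mid S_j)\overset{(a)}{\le}2^\gamma Q_{\bar U}(T\mid K)\overset{(b)}{\le}2^{\gamma+\ell}\,\bar Q(T)\overset{(c)}{\le}2^{2\gamma+\ell}P_{\bar U}(T),$$
where the left side means $P_{\bar U}(T\mid x)$ evaluated at $x=S_j$.

Step (a) fails with probability at most $2^{-\gamma}$, by (7) applied conditionally on $(K,S_j)$. Step (b) always holds. Step (c) fails with probability at most $2^{-\gamma}$, by (7) applied to the law $P_{\bar U}P_U$. When $S_j=X$, the chain gives $a(\bar U)\le\ell+2\gamma$.

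We have excluded at most $2n+n2^{n-1}+2^n\le n2^{n+1}$ events, each of probability at most $2^{-\gamma}$. Averaging over $z$ completes the proof. ∎

## Appendix B: Proof of Proposition 2

Take $\gamma=\sqrt b$, and let $\hat A$ be the set of honest $j$ satisfying all of (3). It is a function of $(\mathcal O,Y)$.

For large $b$, every nonempty value of $\hat A$ is admissible. To see this, let $\alpha$ be the probability vector proportional to $(\max\{a_i,0\})_i$. For every $U$ meeting $\hat A$, (3) gives
$$\alpha(\bar U)\le\frac{\ell(U,\bar U)+(n+2)\gamma}{b-\gamma-\log\kappa}\le w(U,\bar U)+o(1).$$
If a nonempty set occurs as $\hat A$ for infinitely many $b$, a limit point of the corresponding vectors $\alpha$ satisfies (1). There are finitely many sets, so the claim follows.

Choose $J$ uniformly among the nodes with $S_j=X$, using fresh randomness. Let $F$ be the event that no corrupted input equals $X$. It is determined by $Y$. By symmetry, and since equal inputs have vanishing probability, $P(F)\to|\mathcal V_h|/n$. Given any value of $Y$ in $F$, symmetry among the honest nodes makes $J$ uniform on $\mathcal V_h$. Therefore
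$$L\overset{(a)}{\ge}I(J;\mathcal O\mid Y)\overset{(b)}{\ge}P(F)\,I(J;\mathcal O,Y\mid F)\overset{(c)}{\ge}P(F)\,I(J;\hat A\mid F).$$
Here (a) holds because $J$ and $\mathcal O$ are independent given $S$. Step (b) holds because $J$ is independent of $Y$ on $F$, and (c) is data processing.

By Proposition 1, $P(J\in\hat A\mid F)\to1$. Every limit point of the law of $(J,\hat A)$ given $F$ is thus feasible in (2). Continuity of mutual information on finite alphabets proves (4).

Now suppose that $I(S_j;\mathcal O\mid Y)\to0$ for every honest $j$. On $F$, we have $P(S_j=X\mid Y)\ge1/n$. Pinsker's inequality then gives
$$P(F,\ S_j=X,\ j\notin\hat A)\ge\tfrac1nP(F,\ j\notin\hat A)-o(1).$$
The left side tends to zero by Proposition 1. Hence $P(\hat A=\mathcal V_h\mid F)\to1$, and $\mathcal V_h$ is admissible. ∎

## Appendix C: Proof of Theorem 1

We first bound the effect of rare failures. Suppose that $\mathcal O'$ is jointly distributed with $(S,\mathcal O)$, and let $\delta=P(\mathcal O\ne\mathcal O')$. Let $E$ be the indicator of this event, and $h_2$ the binary entropy. Then
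$$H(S\mid\mathcal O',Y)\le h_2(\delta)+H(S\mid\mathcal O',Y,E)\le h_2(\delta)+\delta nb+H(S\mid\mathcal O,Y).$$
Consequently,
$$L\le I(S;\mathcal O'\mid Y)+o(1)\quad\text{whenever }\delta=O(b^{-2}).\tag{8}$$

**Existence of the flow.** Join every honest node $i$ to a sink, with capacity $b_i$. Consider a cut with source side $U$, where $J\in U\subseteq\mathcal V_h$. Its capacity is $N(U,\bar U)+\sum_{i\in U}b_i$. If $U=\mathcal V_h$, this equals $b$. Otherwise, some honest link crosses the cut. Since $J\in A$, (1) gives
$$N(U,\bar U)\ge b\,\alpha(\bar U)+n\ge\sum_{i\in\bar U}b_i.$$
Every cut thus has capacity at least $b$. The integral max-flow min-cut theorem gives a flow that saturates all edges into the sink. After cancelling cycles, it decomposes into $b$ paths, of which $b_i$ end at node $i$. The algorithm is therefore exact.

**Key length.** Steps 1 and 3 use $O(\log b)$ key bits. Step 5 encrypts at most one message of $N_e$ bits on link $e$.

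**Leakage.** Define $J$ and $F$ as in Appendix B. Define $A$ for all inputs by drawing it from its conditional law given $J$ on $F$, and setting $A=\emptyset$ off $F$.

Without a tie, all encrypted and dummy messages are independent uniform strings of fixed lengths, given $(S,A,Z)$. All other messages are functions of $(Y,A)$. The law of $\mathcal O$ given $(S,A)$ is thus a kernel depending only on $(Y,A)$. Extend this kernel arbitrarily to all values of $(Y,A)$. Let $\mathcal O'=\mathcal O$ when there is no tie, and draw $\mathcal O'$ from the kernel otherwise. Then
$$I(S;\mathcal O'\mid Y)\le I(S;A\mid Y)\le I(J;A\mid Y)=P(F)\,\Lambda(w).$$
Combining this with (8) and (4) proves the theorem. ∎

## Appendix D: Proof of Theorem 2

Necessity follows from Proposition 2. We prove sufficiency.

**Secure setup.** We use the passive form of the theorem of Ben-Or, Goldwasser and Wigderson [15], [16]. Let $2t<n$, and consider a Boolean circuit of size $g$, with uniform random bits and one private output per node. It can be evaluated over private pairwise channels with $\mathrm{poly}(n)\,g$ bits of communication, so that:

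- the outputs have exactly the prescribed joint law;
- given all inputs and outputs, the view of any set of at most $t$ nodes has a law depending only on their own inputs and outputs.

Our model provides such channels. Adjacent nodes use their key. Two non-adjacent nodes are joined by $t+1$ internally disjoint paths, by Menger's theorem. On each path, take a fresh pad on every link, and let each interior node publish the sum of its two pads. Both ends then know the first pad of each path, and they encrypt with the sum of these $t+1$ pads. If both ends are honest, one path is entirely honest, so this sum is uniform and independent of the adversary's view.

A circuit of size $\mathrm{polylog}(b)$ on the prefixes thus costs $o(b)$ key. Later phases use fresh keys and coins, and depend on the setup only through its outputs. In proving privacy, we may therefore replace the adversary's view of the setup by the outputs of $\mathcal V_c$.

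Here the setup reports whether there is a tie, in which case all inputs are published. Otherwise, it tells each node whether it is the holder.

**Publishing the output.** Let $w\in\mathcal C_t$ and $\mathbb F=\mathrm{GF}(2^\lambda)$. Put $M=\lceil b/\lambda\rceil$ and $M_e=\lceil2Mw_e\rceil$. Regard $X$ as an element of $\mathbb F^M$, and give link $e$ a key $\boldsymbol K_e\in\mathbb F^{M_e}$. This has rate $2w_e$. For public matrices $\boldsymbol B_e\in\mathbb F^{M\times M_e}$, node $i$ publishes
$$\mathbb I_{\{i=J\}}X+\sum_{e\ni i}\boldsymbol B_e\boldsymbol K_e.$$
These messages sum to $X$, since $\mathbb F$ has characteristic two.

Fix $\mathcal V_c$, and partition $\mathcal V_h$ into $p\ge2$ parts. Summing (1) over the parts shows that the links between parts have total rate at least $(p-1)/2$. In the honest multigraph with multiplicities $M_e$, at least $M(p-1)$ edges therefore join different parts. By the theorem of Tutte and Nash-Williams [17], [18], a multigraph with this property for every partition contains $M$ edge-disjoint spanning trees.

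Consider the linear map from the keys on honest links to their contributions to the honest messages. Its image lies in the zero-sum subspace, which has dimension $M(|\mathcal V_h|-1)$. The image is the whole subspace if the key symbols of the $u$-th tree are given the $u$-th unit vector as their column, and all other columns are zero. Some minor of that order is therefore a nonzero polynomial, of degree at most $Mn$, in the entries of the $\boldsymbol B_e$.

The product of these minors over all coalitions has degree at most $2^nMn$. For large $b$, this is less than $|\mathbb F|$, so one choice of matrices makes all the minors nonzero. With this choice, given $(S,Z)$, the honest messages are uniform subject to all messages summing to $X$. Without a tie, the law of $\mathcal O$ given $S$ thus depends only on $Y$. Now (8) gives $L\to0$. ∎

## Appendix E: Proof of Lemma 1

Write $\boldsymbol u\wedge\boldsymbol v=\boldsymbol u\boldsymbol v^\top-\boldsymbol v\boldsymbol u^\top$. For $i\ne J$ and every $l\ne i$, we have $\boldsymbol W_i\boldsymbol\phi_l=\boldsymbol q_{li}$. By (6),
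$$
\begin{aligned}
\sum_{i\ne J}\big(\boldsymbol W_i\boldsymbol D_i-(\boldsymbol W_i\boldsymbol D_i)^\top\big)
&=\sum_{i\ne J}\sum_{l\ne i}K_{il}\,\boldsymbol q_{li}\wedge\boldsymbol q_{il}\\
&=\sum_{i\ne J}K_{iJ}\,(\boldsymbol W_i\boldsymbol\phi_J)\wedge\boldsymbol v_i.
\end{aligned}\tag{9}
$$
The second equality holds because the terms $(i,l)$ and $(l,i)$ cancel when neither index is $J$.

The pairs $(\boldsymbol W_i\boldsymbol\phi_J,\boldsymbol v_i)$, $i\ne J$, are independent and uniform on $\mathbb F^r\times\mathbb F^r$. Since $\binom r2\ge n-1$, their wedge products are linearly independent for at least one choice, namely distinct pairs of unit vectors. Some minor of order $n-1$ is thus a nonzero polynomial of degree $2(n-1)$ in these pairs. By the Schwartz–Zippel lemma, the wedge products are independent except with probability at most $2n/|\mathbb F|$.

When they are independent, (9) determines every $K_{iJ}$ as a linear function of the digests. Substituting into $\boldsymbol x=\boldsymbol c_J-\sum_{l\ne J}K_{Jl}\boldsymbol\psi_l$ gives $\Gamma$. ∎

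## Appendix F: Proof of Theorem 3

**Lower bound.** Fix a coalition of size $t$. By Proposition 2, $\mathcal V_h$ is admissible. Summing (1) over singletons shows that the honest links have total rate at least $(n-t-1)/2$. Each link is honest for a fraction $\binom{n-t}2/\binom n2$ of these coalitions. Averaging gives the bound.

**Exactness.** Each coordinate of $\boldsymbol g_p$ is the value at $\xi_p$ of a polynomial of degree at most $2t$. By Lemma 1, the constant term of that polynomial is the corresponding coordinate of $\boldsymbol x$. Hence $\sum_p\mu_p\boldsymbol g_p=\boldsymbol x$. The pads $\boldsymbol R_{pp'}$ cancel in pairs.

**Key rate.** For fixed $n$, the setup circuit has size $\mathrm{poly}(\lambda)$. By Appendix D, it costs $o(b)$ key. Each block of $m$ symbols uses at most
$$\binom n2+n(2t+1)tr+\binom{2t+1}2m$$
key symbols. The three terms count the $K_{il}$, the encrypted shares and the $\boldsymbol R_{pp'}$. We have $n/m\le3$ and $r\le\sqrt{2n}+2$. The total rate is therefore at most
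$$\frac n2+\frac{3t}2+3(2t+1)tr+t(2t+1)=\frac n2+O(t^2\sqrt n).$$

**Privacy.** Fix $\mathcal V_c$ with $|\mathcal V_c|\le t$, and fix an input without a tie. Consider an ideal run that does not stop on the exceptional event of Lemma 1. On that event it uses $\Gamma=0$, and draws the final honest messages uniformly subject to the total being $\boldsymbol x$. We go through the adversary's view of this run in order.

1. The bits $\mathbb I_{\{i=J\}}$, $i\in\mathcal V_c$, are determined by $Y$.
2. The vectors $\boldsymbol q_{il}$ with $i\in\mathcal V_c$ are independent and uniform, whatever $J$ is. For $l=J$, this holds by definition. For $l\ne J$, it holds because any $t$ of the $\boldsymbol\phi_i$ are linearly independent.
3. The adversary has at most $t$ shares of each entry of $\Gamma$. These are uniform and independent of the above.

Now condition on all setup outputs and all earlier blocks, and consider one block.

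4. The fresh keys and coins of $\mathcal V_c$ are independent of what came before. The messages of $\mathcal V_c$ are computed from the adversary's own view.
5. The honest $\boldsymbol c_i$ are independent and uniform. For an honest holder, this holds because it shares keys with at least $m$ other honest nodes, and any $m$ of the $\boldsymbol\psi_l$ span $\mathbb F^m$.
6. Ciphertexts between honest nodes are fresh uniform strings. So are the at most $t$ shares that the adversary receives of each honest digest entry.
7. The honest committee members share fresh pads pairwise. Given everything above, their final messages are therefore uniform subject to all $2t+1$ final messages summing to $\boldsymbol x$.

The law of the ideal view given $S$ is thus a kernel depending only on $Y$. On a tie, draw the ideal view from this kernel, extended arbitrarily. The real and ideal views can be coupled to differ only on a tie or on the exceptional event. These have total probability $O(b^{-2})$, so (8) gives $L\to0$. ∎

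## Appendix G: Proof of Corollary 2

**Part 1.** Suppose that $\{i,j\}$ is admissible and that $U$ separates $i$ from $j$. Applying (1) to $U$ and to $\bar U$ gives $w(U,\bar U)\ge1/2$. Conversely, if all such cuts have rate at least $1/2$, then $\alpha_i=\alpha_j=1/2$ satisfies (1).

If no pair is admissible, only singletons are, and $\Lambda=\log n$. If $\{i,j\}$ is admissible, take $A=\{i,j\}$ when $J\in\{i,j\}$, and $A=\{J\}$ otherwise. This gives $\Lambda\le\log n-2/n$.

**Part 2.** Summing (1) over singletons gives $n-1\le2\sum_ew_e$. A Hamiltonian path satisfies (5) with $\sum_ey_e=n-1$.

**Part 3.** Let $U_e$ and $\bar U_e$ be the two sides of edge $e$. By (1),
$$w_e\ge1-\min\{\alpha(U_e),\alpha(\bar U_e)\}.$$
Let $o$ be the midpoint of a longest path, so that every node is within distance $D/2$ of $o$. If $o$ is the midpoint of $e$, bound the minimum by $1/2$. Otherwise, bound it by the mass of the side away from $o$. The minima then sum to at most $\sum_i\alpha_i\,\mathrm{dist}(i,o)\le D/2$, which proves the lower bound.

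For equality, take a walk that traverses a longest path once and every other edge twice.

**Part 4.** Every proper cut has rate at least $\rho$, with equality for singletons. Hence (1) is equivalent to $\alpha_j\ge1-\rho$ for all $j\in A$. The admissible sets are therefore the nonempty sets of size at most $\nu$. This gives $H(J\mid A)\le\log\nu$, with equality when $A$ is a uniform $\nu$-set containing $J$. ∎
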